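# An efficient information criterion for subset selection in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallows' $C_p$ underestimates the loss of a least squares fit whose regressors have been found by a search among all subsets. For signal-plus-noise data, Jansen (2014) described this bias as a mirror effect and approximated it by a function of the threshold alone. This paper proves that the same function gives the bias in sparse, high-dimensional regression with correlated regressors, once the threshold is read as the largest inner product between the residual and a regressor. The result concerns realized losses, and holds simultaneously for best subsets and for the local optima of stepwise and exchange algorithms. It needs a sparse Riesz condition with arbitrary constants, but no lower bound on the nonzero coefficients. The variance may be unknown, and the errors may be any independent sub-Gaussian variables with a common variance if the design has no large entries. The corrected criterion has a closed form and is asymptotically efficient: the loss of its selection, divided by the smallest loss among the candidates, tends to one. In contrast, every criterion whose penalty depends on the model size only loses a factor of order $\log p$ on a nearly orthogonal design with $p$ columns.

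**Key words and phrases**

Asymptotic efficiency, Best subset selection, High-dimensional data, Mallows' $C_p$, Mirror effect, Sparsity.

## 1 Introduction

This paper is about choosing the size of a subset of regressors when the coefficients are estimated without shrinkage. A selection rule is called efficient if its loss is asymptotically equal to the smallest loss among the candidates. Shibata (1981) and Li (1987) proved that $C_p$ (Mallows, 1973) is efficient for lists of models that are fixed in advance and not too rich. The best subsets out of $p$ regressors do not form such a list, and on them $C_p$ overfits. The usual remedy is a heavier penalty on the model size (Foster and George, 1994; Birgé and Massart, 2001, 2007; Abramovich et al., 2006; Chen and Chen, 2008). This yields minimax risks, consistent selection of large coefficients, or oracle inequalities with a logarithmic factor. None of these guarantees says that the chosen size is the best one for the signal at hand.

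Jansen (2014) proposed to correct $C_p$ instead. He argued that false positives lower the criterion by the same amount as they raise the loss, and called this the mirror effect. In the signal-plus-noise model he approximated its expectation by an expression involving the threshold and the error law, but not the signal. For general designs he gave an approximate calculation based on conditional covariance matrices, supported by simulation. This leaves three questions. Is the correction still free of the signal when the regressors are correlated? Is the minimizer of the observed, corrected criterion efficient? Could a well-chosen penalty on the size do equally well?

We answer yes to the first two questions and no to the third. Let the regressors $x_1,\dots,x_p$ have unit length, let $P_SY$ be the least squares fit on a subset $S$, and let $\phi$ be the standard normal density. The criterion is

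$$
\mathrm{MC}(S)=\|Y-P_SY\|^2+2\hat\sigma^2|S|+4p\,\hat\sigma\lambda_S\,\phi(\lambda_S/\hat\sigma),\qquad \lambda_S=\max_j|x_j^T(Y-P_SY)|. \tag{1}
$$

Its last term is Jansen's signal-plus-noise correction, with no adjustment for the correlations. Theorem 1 shows that it is the right correction for all designs with sparse eigenvalues bounded away from zero and infinity. Theorem 2 deduces efficiency. Theorem 3 shows that AIC, BIC, their high-dimensional variants, and all other penalties on the size lose a factor of order $\log p$ within the same setting.

The closest earlier results are of three kinds. Firstly, for orthogonal designs, Tibshirani (2015) computed the degrees of freedom of hard thresholding, and Deledalle et al. (2013) estimated its risk consistently. Jiang and Zhang (2013) proved that the false discovery rate threshold is efficient for soft thresholding, in an analysis that excludes hard thresholding. Secondly, for correlated designs, Mikkelsen and Hansen (2018) represented the degrees of freedom by boundary integrals. Their approximation for best subsets, like the heuristic of Tian et al. (2019), comes without a proof of efficiency. Thirdly, adding normal noise to the data gives risk estimates for general search procedures (Ye, 1998; Tian, 2020; Oliveira et al., 2021). These require repeated searches, and their exact unbiasedness statements concern a noisier problem. Criterion (1) appears to be the first closed-form criterion proved efficient for best subset selection with correlated regressors and $p\gg n$.

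The proof separates the variables that enter on their own noise from those pulled in by the signal or by other variables. The latter may be numerous, but they range over few possible sets and therefore carry little noise. We use the graph of strong correlations, as do Jin et al. (2014). Weak correlations cannot be ignored, since many of them may add up. They are handled by random sampling, in the manner of Maurey (Pisier, 1981), and by confining a set to a small superset determined by a few of its elements, as in the container method (Balogh et al., 2015).

The results are asymptotic in $\log p$, and no claim is made about accuracy in small samples.

## 2 Mirror effect with correlated regressors

### 2.1 Optimization bias of a selected subset

We observe $Y=\mu+\varepsilon\in\mathbb R^n$. The design $X$ is a fixed $n\times p$ matrix with unit columns $x_j$, and $\Sigma=X^TX$. The mean $\mu$ need not lie in the column space. We write $P_S$ for the orthogonal projection onto the span of the columns $X_S$, and $\mathrm{RSS}(S)=\|Y-P_SY\|^2$. Three quantities are attached to a subset:

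$$
L(S)=\|P_SY-\mu\|^2,\qquad R(S)=\|(I-P_S)\mu\|^2+\sigma^2|S|,\qquad \Delta(S)=\mathrm{RSS}(S)+2\sigma^2|S|-\|\varepsilon\|^2 .
$$

The first is the loss. The second is the risk that $S$ would have if it had been fixed in advance. The third is $C_p$, up to a term common to all subsets. They satisfy

$$
L(S)-R(S)=\|P_S\varepsilon\|^2-\sigma^2|S|,\qquad L(S)-\Delta(S)=2\{\varepsilon^T(P_SY-\mu)-\sigma^2|S|\}. \tag{2}
$$

Both differences have mean zero for fixed $S$. We study them for the following data-dependent subsets.

**Definition 1** *A subset $S$ is locally optimal if at least one of the following holds:*

*(a) no exchange of a selected variable for an unselected one reduces $\mathrm{RSS}$;*

*(b) every single deletion increases $\mathrm{RSS}$ by at least as much as any single addition decreases it.*

A best subset $\hat S_k$, which minimizes RSS among subsets of size $k$, satisfies (a). So does the end point of an exchange algorithm from any start, for instance from a subset on the least angle regression path. Stepwise regression with equal thresholds for entry and deletion stops at a subset satisfying (b). Subsets on the unmodified least angle path need not be locally optimal.

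### 2.2 The mirror as a function of the residual threshold

Limits are taken as $p\to\infty$. Everything may depend on $p$ except the constants $\kappa,a\in(0,1)$, $B$ and $K$. The integer $s$ is the largest subset size considered.

**Assumption 1** *For an integer $m$ with $(\log p)^7\le m\le p^{1-a}$, every vector $b$ with at most $m$ nonzeros satisfies $\kappa\|b\|^2\le\|Xb\|^2\le\|b\|^2/\kappa$.*

**Assumption 2** *The size bound satisfies $s\to\infty$ and $s(\log p)^2=o(m)$.*

**Assumption 3** *The errors are independent, with mean zero, variance $\sigma^2$, and $E\exp\{\varepsilon_i^2/(B\sigma)^2\}\le2$. Either they are normal, or $\max_{i,j}|X_{ij}|\le(\log p)^{-4}$.*

Assumption 1 is the sparse Riesz condition of Zhang and Huang (2008). Since $\kappa$ is arbitrary, correlations may be as large as any constant below one. For example, take independent centred normal rows whose covariance has eigenvalues bounded away from zero and infinity, and normalize the columns. The conditions on $X$ and $s$ then hold with probability tending to one if $n\ge(\log p)^{10}$, $s\to\infty$, $s=o\{n/(\log p)^3\}$ and $s\le p^{1-2a}$.

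Define

$$
\nu(\lambda)=2p\,\sigma\lambda\,\phi(\lambda/\sigma).
$$

Let $\mathcal L_K$ be the random class of all locally optimal subsets with $|S|\le s$ and $L(S)\le K\sigma^2s\log p$.

**Theorem 1** *Under Assumptions 1–3, for any sequence of means $\mu$, any constant $K$ and any sequence $r$ with $r/\log p\to\infty$,*

$$
\max_{S\in\mathcal L_K}\ \frac{|L(S)-R(S)-\nu(\lambda_S)|+|R(S)-\Delta(S)-\nu(\lambda_S)|}{L(S)+\sigma^2r}\ \longrightarrow\ 0
$$

*in probability. A maximum over the empty class is zero.*

The loss and $C_p$ thus lie at the same observable distance from $R(S)$, on opposite sides. Jansen (2014) placed the mirror at the risk of a selection made from noise-free data, under assumptions that make the bias of both selections negligible. In that case the two mirrors agree to first order. Theorem 1 allows the bias to dominate, and allows any proportion of the coefficients to lie at the threshold.

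**Remark 1** Some condition on the design is needed. Take $d=\lfloor p^{1/4}\rfloor$ pairs of columns with angle $\vartheta$ within each pair, all other inner products being zero. Put the coefficient $1/\vartheta$ on one member of each pair, and let the errors be standard normal. If $\vartheta\to0$ fast enough, $\hat S_d$ takes one column from each pair. It takes the wrong one when the error component pointing from the true column towards the other exceeds $1/2$. Then $L$ is of order $d$ and $L-\Delta\sim2d\,\phi(1/2)$, whereas $\nu(\lambda_S)=O_P(\log p)$.

### 2.3 Efficiency of the corrected criterion

Sparsity of the signal is needed only to ensure that some candidate is reasonably good.

**Assumption 4** *There is a subset $S_0$ with $|S_0|\le s$ and $\|(I-P_{S_0})\mu\|^2=O(\sigma^2s\log p)$.*

**Theorem 2** *Let Assumptions 1–4 hold. Let $\mathcal S$ be any data-dependent collection of locally optimal subsets of size at most $s$. Suppose that either (i) $\mathcal S$ contains $\hat S_s$, or (ii) $\mathcal S$ contains some subset of size $s$ and $|S_0|\le\kappa^2s/17$. Put $\hat\sigma^2=\min_{S\in\mathcal S}\mathrm{RSS}(S)/n$, and let $\hat S$ minimize (1) over $\mathcal S$. Then, whenever $r/\log p\to\infty$,*

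$$
L(\hat S)\le\{1+o_P(1)\}\min_{S\in\mathcal S}L(S)+o_P(\sigma^2r).
$$

*If moreover the ideal risk $R^o=\min_SR(S)$, taken over all subsets, satisfies $R^o/(\sigma^2\log p)\to\infty$, then*

$$
L(\hat S)\Big/\min_{S\in\mathcal S}L(S)\longrightarrow1\quad\text{in probability.}
$$

The main example is $\mathcal S=\{\hat S_0,\dots,\hat S_s\}$. Case (ii) covers paths computed by local search. The criterion uses neither $\kappa$ nor the error law. The condition on $R^o$ plays the part of the diverging risk in the theorems of Shibata and Li.

### 2.4 The mirror and penalties on the model size

The next result shows that a correction depending on the size alone cannot succeed.

**Theorem 3** *For each $\gamma\in(0,1/2]$ there are a constant $c>0$, sizes $s$, and square designs with all eigenvalues of $\Sigma$ in $[1-\gamma,1+\gamma]$, such that the following holds for standard normal errors. For every sequence of functions $\mathrm{pen}:\{0,\dots,s\}\to\mathbb R$ there is a sequence of signals for which, with probability tending to one, every minimizer $\hat k$ of $\mathrm{RSS}(\hat S_k)+\mathrm{pen}(k)$ satisfies*

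$$
L(\hat S_{\hat k})\ \ge\ c\log p\ \min_{k\le s}L(\hat S_k).
$$

*The same is true for $n\log\mathrm{RSS}(\hat S_k)+\mathrm{pen}(k)$. These designs and signals satisfy Assumptions 1–4 and $R^o/\log p\to\infty$, so that (1) is efficient on them.*

The penalty may be chosen with knowledge of the design and the variance. The factor $\log p$ is familiar from risk inflation (Foster and George, 1994), but there the benchmark is $R^o$, which no procedure attains uniformly. Here the benchmark is attained by (1). Arlot (2008) showed that penalties on the dimension lose a constant factor under heteroscedasticity. Theorem 3 has homoscedastic errors and an unbounded factor.

## 3 From regression to signal-plus-noise

### 3.1 Notation and local optimality

We take $\sigma=1$ and write $\ell=(\log p)^{1/2}$, $\eta=X^T\varepsilon$, $\bar\Phi=1-\Phi$ and $c_0=a^{1/2}/2$. Decreasing $r$ only strengthens the theorems, so we assume $r\le s\ell^2$. We fix a sufficiently small $\delta>0$ and put $\tau=\delta/\ell$. Constants $c$, $C$, and those implied by $O(\cdot)$, do not depend on $\delta$, while $C_\delta$ may. Inequalities are asserted for large $p$. "With high probability" means with probability tending to one.

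By Assumption 1, for $|A|\le m$ and $v\in\mathbb R^n$,

$$
\kappa\|P_Av\|^2\le\sum_{j\in A}(x_j^Tv)^2\le\|P_Av\|^2/\kappa . \tag{3}
$$

Applying the upper bound to at most $m$ of the indices being counted gives

$$
\#\{j:|x_j^Tv|\ge t\}\le\frac{\|v\|^2}{\kappa t^2}\qquad\text{whenever the right side is below } m. \tag{4}
$$

Also, each column has distance at least $\kappa^{1/2}$ from the span of any $m-1$ others, and $|\Sigma_{jk}|\le1-\kappa$ for $j\ne k$.

Call $j\ne k$ *neighbours* if $|\Sigma_{jk}|>\ell^{-6}$. By (4), each index has at most $D=\ell^{12}/\kappa$ neighbours. Connected sets, and the components of a set, refer to the induced subgraphs of this graph.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a fixed orthogonal projection $P$ of rank $d$, the variable $\|P\varepsilon\|^2$ has mean $d$ and variance at most $Cd$, and $\Pr\{\|P\varepsilon\|^2>C(d+u)\}\le2e^{-u}$ for $u>0$. Hence, for a nonrandom list of at most $e^H$ projections of rank at most $H$,

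$$
\Pr\big(\|P\varepsilon\|^2\le CH\ \text{for all $P$ in the list}\big)\ge1-2e^{-H}. \tag{5}
$$

The four lemmas below are proved in Appendix A. The first says that a locally optimal subset nearly obeys a threshold rule.

**Lemma 1** *Let $S$ be locally optimal, with $|S|\le s$ and least squares coefficients $\hat\beta$. Let $\lambda_S>0$ be attained at $j_0$. For $j\in S$, let $u_j$ be a unit vector in the span of $X_S$ orthogonal to $X_{S\setminus\{j\}}$. Then*

$$
|\hat\beta_j|\ge\frac{\lambda_S}{1+|\Sigma_{jj_0}|},\qquad |u_j^TY|\ge\frac{\lambda_S}{1+|u_j^Tx_{j_0}|},\qquad \sum_{j\in S}(u_j^Tx_{j_0})^2\le\frac1\kappa .
$$

### 3.2 The errors alone

Let $G(t)=\sum_j\eta_j^2\,1\{|\eta_j|>t\}$ be the noise energy above a threshold.

**Lemma 2** *With high probability, $\max_j|\eta_j|\le2\ell$, and $|G(t)-\nu(t)|\le\delta\{\nu(t)+r\}$ for all $t\ge c_0\ell$.*

Call a connected set $F$ with $|F|\ge2$ *heavy at level $t$* if

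$$
\|P_F\varepsilon\|^2\ge t^2\max(1+\kappa/10,\ \kappa|F|/10).
$$

**Lemma 3** *With high probability, for all $t\in[c_0\ell,2\ell]$, the union of the sets that are heavy at level $t$ has at most $p^{-c}\nu(t)$ elements.*

### 3.3 Removing the signal and the weak correlations

Let $c_1=\kappa c_0^2/4$. The reference model $S^*$ is a minimizer of $\|(I-P_A)\mu\|^2+c_1\ell^2|A|$ over all subsets $A$. It is not random. Put

$$
P^*=P_{S^*},\qquad\rho=(I-P^*)\mu,\qquad\tilde X=(I-P^*)X,\qquad\tilde\eta=\tilde X^T\varepsilon .
$$

Any member of $\mathcal L_K$ bounds the minimum by $Cs\ell^2$. We may therefore assume $|S^*|\le Cs$ and $\|\rho\|^2\le Cs\ell^2$, as otherwise $\mathcal L_K$ is always empty. By (5), with high probability,

$$
|\eta_j-\tilde\eta_j|\le C\ell\,\|P^*x_j\|\quad\text{for all } j. \tag{6}
$$

For $M\subset S^*$, let $\mathcal E_M$ consist of the vectors in the span of $X_{S^*}$ that are orthogonal to $X_{S^*\setminus M}$. Its dimension is $|M|$.

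**Lemma 4** *Fix a constant $C_1$. With high probability the following holds simultaneously for all*

- *numbers $Q$ with $\max(r,|S^*|,\|\rho\|^2)\le Q\le C_1s\ell^2$,*
- *sets $W$ and $M\subset S^*$ of size at most $Q/\ell^2$, and sets $V_0\subset W$ of size at most $\delta Q/\ell^2$,*
- *vectors $b$ supported on $W$ and $w\in\mathcal E_M$, with $\|b\|^2\le Q$ and $\|w\|^2\le Q$.*

*We have $|\varepsilon^Tw|\le C\delta^{1/2}Q$, and there is a union $A\supset V_0$ of components of $W$ with*

$$
\sum_{j\in A}(\eta_j^2+\tilde\eta_j^2)\le C\delta Q,
$$

*such that every other component $F$ of $W$ and every $j\in F$ satisfy*

$$
\max\big\{|x_j^T\rho|,\ |x_j^Tw|,\ |\eta_j-\tilde\eta_j|,\ |x_j^T\tilde Xb-x_j^TX_Fb_F|\big\}\le\tau .
$$

The set $A$ may be most of $W$. What matters is that it carries little noise, and that outside it the normal equations split into components.

### 3.4 Proof of Theorem 1

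We work on the event where Lemmas 2–4 and (6) hold, and where

$$
\big|\|P^*\varepsilon\|^2-|S^*|\big|\le\delta(|S^*|+r),\qquad|\varepsilon^T\rho|\le\delta(\|\rho\|^2+r). \tag{7}
$$

By Chebyshev's inequality, (7) holds with high probability. The rest of the argument is deterministic. Take $S\in\mathcal L_K$, and write $e=P_SY-\mu$ and $L=\|e\|^2$. The residual is $\varepsilon-e$.

*Step 1: the threshold is large.* Let $t=\max(\lambda_S,2c_0\ell)$. If $|\eta_j|>t+1/\ell$, then $|x_j^Te|>1/\ell$. Since $L\ell^2=o(m)$, (4) shows that there are at most $L\ell^2/\kappa$ such $j$. Hence $G(t+1/\ell)\le CL\ell^4$. If $t\le2\ell$, Lemma 2 gives $\nu(t)\le C(L\ell^4+r)\le Cm\ell^2$. But $\nu(2c_0\ell)\ge p^{1-a/2}$, so $\lambda_S>2c_0\ell$. Put $\lambda=\min(\lambda_S,2\ell)$. As $\nu(2\ell)=o(1)$,

$$
2c_0\ell\le\lambda\le2\ell,\qquad\nu(\lambda)=\nu(\lambda_S)+o(1),\qquad\nu(\lambda)\le C(L+r)\ell^4. \tag{8}
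$$

*Step 2: comparison with the reference model.* Let $U=S\setminus S^*$ and $M=S^*\setminus S$, and write $P^*\mu=X\beta^*$ with $\beta^*$ supported on $S^*$. Comparing $S^*$ with $S^*\setminus\{j\}$ gives $(\beta_j^*)^2\ge c_1\ell^2$ for $j\in S^*$. Comparing it with $S^*\cup S$ gives $\|\rho\|^2\le L+c_1\ell^2|U|$. By Lemma 1, $|\hat\beta_j|\ge\lambda/2\ge c_0\ell$ on $S$, so $c_0^2\ell^2|U|\le\|\hat\beta-\beta^*\|^2$. Since $X(\hat\beta-\beta^*)=e+\rho$,

$$
\kappa\|\hat\beta-\beta^*\|^2\le2L+2\|\rho\|^2\le4L+\tfrac12\kappa\|\hat\beta-\beta^*\|^2 .
$$

Thus $\|\hat\beta_U\|^2$, $\ell^2|U|$, $\ell^2|M|$ and $\|\rho\|^2$ are all at most $CL$. Furthermore $\|P_S\varepsilon\|^2\le L$, so (3) yields

$$
\|P^*\varepsilon\|^2\le\kappa^{-1}\sum_{j\in S\cup M}\eta_j^2\le\kappa^{-2}L+4\kappa^{-1}\ell^2|M|\le CL .
$$

By (7), $|S^*|\le C(L+r)$.

Let $b$ equal $\hat\beta$ on $U$ and zero elsewhere, and let $w=P^*(\varepsilon-e)$. The residual is orthogonal to $X_{S^*\setminus M}$, so $w\in\mathcal E_M$. Also $\|w\|^2\le CL$. Projecting $e$ with $P^*$ and $I-P^*$ gives $e=P^*\varepsilon-w-\rho+\tilde Xb$. Therefore

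$$
x_j^T(Y-P_SY)=\tilde\eta_j+x_j^T(\rho+w-\tilde Xb), \tag{9}
$$

$$
\varepsilon^Te=\|P^*\varepsilon\|^2-\varepsilon^T(w+\rho)+\sum_{j\in U}\tilde\eta_jb_j . \tag{10}
$$

*Step 3: splitting into components.* Let $T_0=\{j:|\eta_j|>\lambda+4\tau\}$. If $T_0$ is not empty, then $\lambda<2\ell$ and so $\lambda=\lambda_S$. Choose $T\subset T_0$ with

$$
|T|=\min\big\{|T_0|,\ |U|+\lceil(L+r)/\ell^2\rceil\big\}.
$$

With the notation of Lemma 1, put

$$
W=U\cup T\cup\{j_0\},\qquad V_0=\{j_0\}\cup\{j\in U:|u_j^Tx_{j_0}|>\kappa/20\}.
$$

The size of $V_0$ is bounded, whereas $r/\ell^2\to\infty$. Lemma 4 therefore applies with $Q=C_2(L+r)$, for a large constant $C_2$, and gives a set $A$. By (9), for every component $F$ outside $A$ and every $j\in F$,

$$
\big|x_j^T(Y-P_SY)-\eta_j+x_j^TX_Fb_F\big|\le4\tau . \tag{11}
$$

Let $U_1$ be the union of the one-point components outside $A$. A point $j\in U_1\setminus U$ would lie in $T$ and have $b_j=0$. Then (11) would give $|x_j^T(Y-P_SY)|>\lambda_S$, which is impossible. So $U_1\subset U$. No point of $U_1$ is a neighbour of $j_0$, so (11) and Lemma 1 give

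$$
|b_j-\eta_j|\le4\tau,\qquad|\eta_j|\ge\frac{\lambda}{1+\ell^{-6}}-4\tau>\lambda-5\tau\qquad(j\in U_1). \tag{12}
$$

*Step 4: the larger components are heavy.* Let $F$ be a component outside $A$ with $|F|\ge2$, and let $F_1=F\cap U$. Then $F\setminus F_1\subset T$. The residual is orthogonal to $X_{F_1}$, so (11) and (3) give

$$
\|P_{F_1}\varepsilon-X_{F_1}b_{F_1}\|\le4\tau(|F_1|/\kappa)^{1/2}. \tag{13}
$$

Since $|b_j|\ge\lambda/2$ on $F_1$, it follows that $\|P_F\varepsilon\|^2\ge\kappa\lambda^2|F_1|/5$. By (3), also $\|P_F\varepsilon\|^2\ge\kappa\lambda^2|F\setminus F_1|$. Hence $\|P_F\varepsilon\|^2\ge\kappa\lambda^2|F|/6$, and $F$ is heavy at level $\lambda$ if $|F|\ge12/\kappa$.

Suppose that $|F|<12/\kappa$. For $j\in F\setminus F_1$ put $f_j=x_j$. For $j\in F_1$, let $f_j$ be a unit vector in the span of $X_{F_1}$ orthogonal to $X_{F_1\setminus\{j\}}$. In the latter case $|f_j^Tx_j|\ge|u_j^Tx_j|$, these being the distances from $x_j$ to two nested subspaces. As $j\notin V_0$,

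$$
|f_j^TX_{F_1}b_{F_1}|=|b_jf_j^Tx_j|\ge|b_ju_j^Tx_j|=|u_j^TY|\ge\lambda/(1+\kappa/20).
$$

Using (13), we get $|f_j^T\varepsilon|\ge\lambda/(1+\kappa/20)-o(1)$ for all $j\in F$.

Distinct $i,j\in F$ have $(f_i^Tf_j)^2\le1-\kappa$. Indeed, if $j\notin F_1$, then $f_i$ lies in the span of $X_{F\setminus\{j\}}$, from which $x_j$ has distance at least $\kappa^{1/2}$. If both are in $F_1$, then $f_i\perp x_j$ while $(f_j^Tx_j)^2\ge\kappa$. Consequently

$$
\|P_F\varepsilon\|^2\ge\frac{(f_i^T\varepsilon)^2+(f_j^T\varepsilon)^2}{1+(1-\kappa)^{1/2}}\ge\frac{\lambda^2\{1-o(1)\}}{(1+\kappa/20)^2(1-\kappa/4)}\ge(1+\kappa/10)\lambda^2 ,
$$

and $F$ is again heavy.

By Lemma 3 and (8), these components together have at most $Cp^{-c}Q\ell^4$ elements. Each has $\eta_j^2+\tilde\eta_j^2\le C\ell^2$ by Lemma 2 and (6). With the bound on $A$, this gives

$$
\sum_{j\in W\setminus U_1}(\eta_j^2+\tilde\eta_j^2)\le C\delta Q. \tag{14}
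$$

*Step 5: the two sides of the mirror.* By (14), $|T\setminus U|\le C\delta Q/\lambda^2<(L+r)/\ell^2$ for small $\delta$. The choice of $|T|$ then forces $T=T_0$. Hence $G(\lambda+4\tau)\le4\ell^2|T|\le CQ$, and by (12) and (14),

$$
G(\lambda+4\tau)-C\delta Q\le\sum_{j\in U_1}\eta_j^2\le G(\lambda-5\tau).
$$

For $|u|\le5\tau$ we have $\nu(\lambda+u)=\nu(\lambda)\{1+O(\delta)\}$. Lemma 2 therefore gives first $\nu(\lambda)\le CQ$, and then

$$
\sum_{j\in U_1}\eta_j^2=\nu(\lambda)+O(\delta Q).
$$

Consider the last sum in (10). By (14) and the Cauchy–Schwarz inequality, the indices outside $U_1$ contribute $O(\delta^{1/2}Q)$. For $j\in U_1$ we have $\tilde\eta_jb_j=\eta_j^2+O(\delta)$. The other terms of (10) are controlled by (7) and Lemma 4, and $\big||S|-|S^*|\big|\le CQ/\ell^2$. Thus

$$
\varepsilon^Te=|S|+\nu(\lambda_S)+O(\delta^{1/2}Q). \tag{15}
$$

Now regress $\varepsilon$, instead of $Y$, on the same $S$. Let $b'$ be its coefficients on $U$, and let $w'=P^*(\varepsilon-P_S\varepsilon)\in\mathcal E_M$. Both have squared norm at most $CL$. Identities (9) and (10) hold with $(Y,e,\rho,b,w)$ replaced by $(\varepsilon,P_S\varepsilon,0,b',w')$. Lemma 4, with the same $W$, gives a set $A'$ such that $|b_j'-\eta_j|\le4\tau$ on $U_1\setminus A'$. Moreover, (14) remains true with $U_1\setminus A'$ in place of $U_1$. The same calculation therefore gives

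$$
\|P_S\varepsilon\|^2=|S|+\nu(\lambda_S)+O(\delta^{1/2}Q). \tag{16}
$$

Since $Q=C_2(L+r)$ and $\delta$ is arbitrary, (2), (15) and (16) prove the theorem. □

### 3.5 Proof of Theorem 2

The vector $P_SY-\mu$ lies in the span of $X_S$ and $\mu$. By (5), with high probability, $|\varepsilon^T(P_SY-\mu)|^2\le Cs\ell^2L(S)$ for all $|S|\le s$. Hence

$$
\tfrac12L(S)-Cs\ell^2\le\mathrm{RSS}(S)-\|\varepsilon\|^2\le2L(S)+Cs\ell^2. \tag{17}
$$

We first show that $L^*=\min_{\mathcal S}L(S)$ is $O_P(s\ell^2)$. In case (i) this follows from (17), because $\mathrm{RSS}(\hat S_s)\le\mathrm{RSS}(S_0)$ and $L(S_0)=O_P(s\ell^2)$.

In case (ii), take $S\in\mathcal S$ of size $s$. Put $\bar S=S\cup S_0$, $\rho_0=(I-P_{S_0})\mu$ and $v=P_SY-P_{S_0}\mu$. Lemma 1 gives $\|v\|^2\ge\kappa(s-|S_0|)\lambda_S^2/4$. By (3),

$$
\|P_{\bar S}(Y-P_SY)\|^2\le|S_0|\lambda_S^2/\kappa\le\|v\|^2/4 .
$$

Since $v=P_{\bar S}\{\varepsilon+\rho_0-(Y-P_SY)\}$, we obtain $\|v\|\le2\|P_{\bar S}\varepsilon\|+2\|\rho_0\|$. By (3) and Lemma 2, $\|P_{\bar S}\varepsilon\|^2\le8s\ell^2/\kappa$. So $L(S)=\|v-\rho_0\|^2=O_P(s\ell^2)$.

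Now (17) gives $\hat\sigma^2=1+O_P(n^{-1/2}+s\ell^2/n)=1+o_P(\ell^{-2})$, because $n\ge m$. The last term of (1) is therefore $2\nu(\lambda_S)\{1+o_P(1)\}$, uniformly for $\lambda_S\le2\ell$. For $\lambda_S>2\ell$, both this term and $\nu(\lambda_S)$ are $o_P(1)$. Theorem 1 implies $|S|+\nu(\lambda_S)\le2\{L(S)+r\}$ on $\mathcal L_K$ with high probability. It follows that

$$
\mathrm{MC}(S)-\|\varepsilon\|^2=L(S)+o_P\{L(S)+r\}\quad\text{uniformly on }\mathcal L_K. \tag{18}
$$

For $S\in\mathcal S\setminus\mathcal L_K$, the left side is at least $(K/2-C)s\ell^2$ by (17). Taking $K$ large, both $\hat S$ and the minimizer of the loss lie in $\mathcal L_K$, with limiting probability as close to one as we wish. Applying (18) to both proves the first claim.

For the second claim take $r=\min(R^o,s\ell^2)$. Theorem 1, applied to the minimizer of the loss, gives $r\le R^o\le L^*+o_P(L^*+r)$. So $r\le2L^*$ with high probability. □

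## 4 Failure of penalties on the model size

This section proves Theorem 3. A penalty that keeps noise out after a set of strong variables must rise steeply at that size. If it rises steeply at every size, it misses a group of variables that is worth more than the sum of its members. Constants now depend on $\gamma$ only, and statements about the data hold with high probability.

### 4.1 A design with a hidden block

Let $n=p$, $d=\lfloor p^{1/4}\rfloor$ and $s=2d$. The columns in the block $\mathcal B=\{1,\dots,d\}$ have mutual inner products $-\gamma/(d-1)$. All other pairs of columns are orthogonal. The eigenvalues of $\Sigma$ are $1-\gamma$, $1$ and $1+\gamma/(d-1)$, so Assumptions 1–3 hold with $\kappa=1-\gamma$ and $m=\lfloor p^{1/2}\rfloor$.

Define $z$ by $2p\bar\Phi(z)=d$, so that $z^2\sim\frac32\log p$. Our signals are $\mu=X\beta$ with at most $2d$ nonzero coefficients. Let $\Gamma_u$ be the sum of the $u$ largest $\eta_j^2$ among indices outside both $\mathcal B$ and the support of $\beta$. Summing over these indices,

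$$
\Gamma_u-uz^2=\min_v\Big\{uv+\sum_j(\eta_j^2-z^2-v)_+\Big\}.
$$

For fixed $v$, the terms of the sum are independent, with mean $\{2+o(1)\}e^{-v/2}d/p$ and second moment $O(d/p)$. The sum divided by $d$ thus tends to $2e^{-v/2}$ in probability. Convexity in $v$ gives convergence of the minimum, and concavity in $u$ makes it uniform:

$$
\Gamma_u=uz^2+d\,H(u/d)+o_P(d)\quad(0\le u\le2d),\qquad H(x)=2x(1-\log x). \tag{19}
$$

Here $H(0)=0$, $H$ increases on $[0,1]$, and $0\le H\le2$ on $[0,2]$.

Put $C_4=7+8/\gamma$, $C_3=2(C_4+2)$ and $g=z^2+C_3$. The *block signal* has coefficient $\{g/(1-\gamma)\}^{1/2}$ on each column of $\mathcal B$ and zero elsewhere, so $\|\mu\|^2=gd$. For $J\subset\mathcal B$, write $\xi=|J|/d$ and $\Omega=gd\,\xi(1-\xi)$. The vector of ones is an eigenvector of $X_J^TX_J$, which gives

$$
\|P_J\mu\|^2=\frac{g|J|(1-\gamma)}{1-\gamma+\gamma(d-|J|)/(d-1)}\le g|J|-\gamma\Omega .
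$$

This yields the lower bound in

$$
gd(1-\xi)\le\|(I-P_J)\mu\|^2\le2gd(1-\xi). \tag{20}
$$

The upper bound follows from $\|(I-P_J)\mu\|\le\|X_{\mathcal B\setminus J}\beta_{\mathcal B\setminus J}\|$. Hence $P_J\mu-\xi\mu=(1-\xi)P_J\mu-\xi(I-P_J)\mu$ has squared norm at most $2\Omega$. Since $\|P_{\mathcal B}\varepsilon\|^2\le2d$ and $|\mu^T\varepsilon|\le d$, simultaneously for all $J$,

$$
\|P_JY\|^2\le g|J|-\gamma\Omega+4(\Omega d)^{1/2}+4d\le g|J|-\tfrac12\gamma\Omega+(4+8/\gamma)d. \tag{21}
$$

By (19) and (21), a subset $S$ of size $k\le2d$ with $S\cap\mathcal B=J$ satisfies

$$
\|P_SY\|^2\le kz^2+C_3\xi d-\tfrac12\gamma\Omega+C_4d. \tag{22}
$$

There are two consequences. Firstly, since $\|P_{\hat S_k}Y\|^2\ge\Gamma_k$,

$$
-d\le\|P_{\hat S_k}Y\|^2-kz^2\le(C_3+C_4)d\qquad(k\le2d). \tag{23}
$$

Secondly, $\|P_{\mathcal B}Y\|^2\ge dz^2+(C_3-2)d$. So (22), applied to $\hat S_d$, gives $C_3(1-\xi)d+\gamma\Omega/2\le(C_4+2)d$. This forces $\xi\ge1/2$, and then $gd(1-\xi)\le Cd$. By (19) and (20),

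$$
L(\hat S_d)\le2gd(1-\xi)+2d+\Gamma_{(1-\xi)d}\le Cd. \tag{24}
$$

On the other hand, (20) shows that every subset of size below $3d/4$ has loss at least $gd/4$.

### 4.2 No penalty suits all signals

A *strong signal* of size $k_0\in[d/4,2d]$ has $k_0$ coefficients equal to $p$, all outside $\mathcal B$. For every $J\subset\mathcal B$,

$$
\|P_J\varepsilon\|^2\le2|J|\max_{j\in\mathcal B}\eta_j^2\le1.1\,|J|\log p,
$$

whereas each term of $\Gamma_{2d}$ is at least $z^2-C$. Thus $\hat S_{k_0+u}$ consists of the support and the $u$ variables defining $\Gamma_u$. In particular $L(\hat S_{k_0})\le3d$ and $L(\hat S_{k_0+u})\ge\Gamma_u$. Smaller subsets have loss at least $p^2$.

Choose $y\in(0,1/8)$ with $H(y)/(8y)>C_3+C_4+1$, and then $x\in(0,y/2)$ with $H(x)\le H(y)/4$. Put $\psi(k)=\mathrm{pen}(k)-kz^2$. For each $p$, one of two cases occurs.

*Case 1.* There is an integer $k\in[d/2,2d]$ such that, with $k_0=k-\lfloor yd\rfloor$,

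$$
\psi(k)\le\psi(k')+\tfrac12dH(y)\quad\text{for all integers }k'\in[k_0,k_0+xd].
$$

Take a strong signal of size $k_0$. By (19), the criterion at $k$ minus the criterion at any such $k'$ is at most

$$
d\{H(y)/2-H(y)+H(x)\}+o_P(d)<0 .
$$

So $\hat k\notin[k_0,k_0+xd]$, and $L(\hat S_{\hat k})\ge xdz^2/2$. The smallest loss is at most $3d$.

*Case 2.* Otherwise, every integer $k\in[d/2,2d]$ has some $k'\in[k-yd,k)$ with $\psi(k')<\psi(k)-dH(y)/2$. Starting from any $k\ge3d/4$, repeat this step until a size $k''<d/2$ is reached. At least $1/(4y)$ steps are needed, so

$$
\psi(k'')<\psi(k)-(C_3+C_4+1)d .
$$

Take the block signal. By (23), the criterion is smaller at $k''$ than at $k$. So $\hat k<3d/4$ and $L(\hat S_{\hat k})\ge gd/4$. By (24), the smallest loss is at most $Cd$.

In both cases the ratio is at least $c\log p$. All residual sums of squares that were compared equal $n\{1+o_P(1/\log p)\}$ and differ by $O_P(d\log p)$. Replacing RSS by $n\log\mathrm{RSS}$ therefore changes each comparison by $o_P(d)$, while each has a margin of order $d$. Finally, all the signals satisfy Assumption 4 and $R^o\ge d/4$. □

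**Remark 2** Tuning the multiplier of a linear penalty from the data does not help either. Under the block signal, the minimization of $\mathrm{RSS}(S)+t|S|$ over all subsets separates between $\mathcal B$ and its complement. If $t\le g+2C_4$, it admits at least $cd$ noise variables with $\eta_j^2>g$. If $t>g+2C_4$, (21) shows that it keeps at most half of the block. Its loss is thus at least $cd\log p$ for every $t$, in contrast with (24).

## Appendices

## A Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

Since $\lambda_S>0$, we have $j_0\notin S$. Note that $u_j^TY=\hat\beta_j\,u_j^Tx_j$.

Under Definition 1(a), let $v$ be either $\hat\beta_jx_j$ or $(u_j^TY)u_j$. Then $P_SY-v$ lies in the span of $X_{S\setminus\{j\}}$, and $v$ is orthogonal to the residual. Adding the best multiple of $x_{j_0}$ to $P_SY-v$ gives the residual sum of squares

$$
\mathrm{RSS}(S)+\|v\|^2-\{x_{j_0}^T(Y-P_SY)+x_{j_0}^Tv\}^2 .
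$$

This is at least $\mathrm{RSS}(S)$, so $\|v\|\ge\lambda_S-|x_{j_0}^Tv|$. The two choices of $v$ give the first two claims.

Under Definition 1(b), deleting $j$ costs $(u_j^TY)^2$, and adding $j_0$ gains at least $\lambda_S^2$. So $|\hat\beta_j|\ge|u_j^TY|\ge\lambda_S$.

For the last claim, write $P_Sx_{j_0}=X_S\alpha$. Then $|u_j^Tx_{j_0}|\le|\alpha_j|$ and $\|\alpha\|^2\le1/\kappa$. □

### A.2 Proof of Lemma 2

Let $v$ be a combination of a bounded number of columns, with $\|v\|=O(\ell)$. Then

$$
\log E\exp(v^T\varepsilon)=\|v\|^2/2+O(\ell^{-5}). \tag{25}
$$

For normal errors there is no remainder. Otherwise $\max_i|v_i|=O(\ell^{-7})$, and the remainder is $O(\sum_i|v_i|^3)$.

Let $c_0\ell\le t\le2\ell$, and let $j\ne k$ not be neighbours. Following Cramér's method, tilt the law of $\varepsilon$ by $\exp(v^T\varepsilon)$, where $v=t(x_j+x_k)$. The errors remain independent. In the non-normal case they have means $v_i+O(v_i^2)$, variances $1+O(|v_i|)$ and bounded third absolute moments. In both cases $\zeta=(\eta_j-t,\eta_k-t)$ has tilted mean $O(\ell^{-5})$ and covariance $I+O(\ell^{-6})$.

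Bentkus (2005) proved the following. For a sum of independent centred vectors in fixed dimension, with identity covariance, the normal approximation to the probability of any convex set is accurate to a constant times the sum of the third absolute moments. In the non-normal case that sum is $O(\ell^{-8})$. In both cases, therefore, the tilted law of $\zeta$ is within $O(\ell^{-5})$ of the standard normal law on convex sets.

The function $e^{-t(\zeta_1+\zeta_2)}1\{\zeta_1,\zeta_2>0\}$ takes values in $[0,1]$ and has convex upper level sets. Its tilted expectation is thus $e^{t^2}\bar\Phi(t)^2+O(\ell^{-5})$, and the main term is at least $c\ell^{-2}$. Undoing the tilt with (25) gives

$$
\Pr(\eta_j>t,\ \eta_k>t)=\bar\Phi(t)^2\{1+O(\ell^{-3})\}.
$$

The other sign patterns are identical. The one-dimensional argument gives $\Pr(|\eta_j|>t)=2\bar\Phi(t)\{1+O(\ell^{-3})\}$. Taking $t=2\ell$ proves the first claim of the lemma.

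For neighbours, $\|x_j\pm x_k\|^2\le4-2\kappa$. Chernoff's bound and (25) then give

$$
\Pr(|\eta_j|>t,\ |\eta_k|>t)\le Ce^{-t^2/(2-\kappa)}\le p^{-c}\bar\Phi(t).
$$

There are at most $pD$ such pairs. With $N(t)=\#\{j:|\eta_j|>t\}$ and $\bar N(t)=2p\bar\Phi(t)$, it follows that

$$
E\{N(t)-\bar N(t)\}^2\le C\{\bar N(t)+\ell^{-3}\bar N(t)^2\}.
$$

Let $\omega=\delta r/(10\ell^2)$, which tends to infinity. Take a grid starting at $c_0\ell$ along which $\bar N$ decreases by factors $1+\delta/10$, and stop it once $\bar N\le\omega/2$. It has at most $C_\delta\ell^2$ points. By Chebyshev's inequality, $|N/\bar N-1|\le\delta/10$ at all of them, except with probability $C_\delta(\omega^{-1}+\ell^{-1})$. By monotonicity, $|N(t)-\bar N(t)|\le\delta\bar N(t)/2+\omega$ for all $t\ge c_0\ell$.

For $t\le2\ell$ we have $G(t)=t^2N(t)+\int_t^{2\ell}2uN(u)\,du$. The same expression with $\bar N$ equals

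$$
2p\{t\phi(t)+\bar\Phi(t)\}+o(1)=\nu(t)\{1+O(\ell^{-2})\}+o(1).
$$

The error $\omega$ contributes at most $4\ell^2\omega<\delta r/2$, which proves the claim in this range. For $t>2\ell$, $G(t)=0$ and $\nu(t)=o(1)$. □

### A.3 Proof of Lemma 3

A connected set of size $d$ is traversed by a walk of $2(d-1)$ steps. There are thus at most $pD^{2d}$ such sets.

By the Hanson–Wright inequality, a given set of size $d$ is heavy with probability at most $2e^{-cdt^2}$. For $d$ above a constant $d_0$, this is at most $2e^{-t^2/2}e^{-cdt^2/2}$.

For $d\le d_0$, take a net of bounded size in the unit sphere of the span of $X_F$. If it is fine enough, heaviness implies $f^T\varepsilon\ge(1+\kappa/20)^{1/2}t$ for some net point $f$. By (25), this has probability at most $C\exp\{-(1+\kappa/20)t^2/2\}$.

In both cases the probability is at most $Ce^{-t^2/2}p^{-c'd}$ for a constant $c'>0$. The expected size of the union is therefore at most

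$$
Cpe^{-t^2/2}\sum_{d\ge2}d\,(D^2p^{-c'})^d\le p^{-c'}\nu(t).
$$

Apply Markov's inequality at the $O(\ell^2)$ levels $t^2=c_0^2\ell^2+i\le4\ell^2$, $i=0,1,\dots$. Between these levels the union decreases and $\nu$ changes by a bounded factor. The lemma follows with $c=c'/2$. □

### A.4 Proof of Lemma 4

After rounding up and changing constants, we may assume that $Q$ is a power of two. Put $q=Q/\ell^2$, $\theta=\delta^5/\ell^2$ and $h=\delta^3\tau$. We construct $A$ without reference to $\varepsilon$, and then count the possible outcomes. Every use of (4) below is valid because $s\ell^4=o(m)$.

*Variables close to the signal.* Let

$$
J_0=\{j:\|P^*x_j\|>\theta\ \text{ or }\ |x_j^T\rho|>\tau\}.
$$

Summing (3) over an orthonormal basis of the range of $P^*$ gives $\sum_{j\in J}\|P^*x_j\|^2\le|S^*|/\kappa$ for $|J|\le m$. As $|S^*|/(\kappa\theta^2)<m$, the argument for (4) applies again. Together with (4) for $\rho$, it gives $|J_0|\le C_\delta Q\ell^4$. By (6), $|\eta_j-\tilde\eta_j|\le C\ell\theta\le\tau$ outside $J_0$.

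*A sample that reveals the weak interactions.* Let $V_1=\{k\in W:b_k^2>\ell^2/\delta\}$, so $|V_1|\le\delta q$. For $j\in W\setminus J_0$, with component $F$, define

$$
g_{jk}=\big(x_j^T\tilde x_k-\Sigma_{jk}1\{k\in F\}\big)b_k\qquad(k\in W),
$$

where $\tilde x_k$ is a column of $\tilde X$. Then $\sum_kg_{jk}=x_j^T\tilde Xb-x_j^TX_Fb_F$. We have $|x_j^T\tilde x_k-\Sigma_{jk}|\le\theta$, and $|\Sigma_{jk}|\le\ell^{-6}\le\theta$ for $k\in W\setminus F$. Hence

$$
|g_{jk}|\le2\theta\ell\delta^{-1/2}\le h\qquad(k\notin V_1).
$$

Call $j\in W\setminus J_0$ *coupled* if $|\sum_{k\notin V_1}g_{jk}|>\tau/2$.

Let $V_2$ contain each element of $W\setminus V_1$ independently with probability $\delta$, and put $Z_j=\sum_{k\in V_2}g_{jk}$. If $j$ is coupled, then $|EZ_j|>\delta\tau/2$. We claim that $\Pr(|Z_j|\le2h)\le C\delta$. If the standard deviation of $Z_j$ is at most $\delta^2\tau$, this follows from Chebyshev's inequality. Otherwise the Berry–Esseen theorem bounds the probability by $Ch/(\delta^2\tau)=C\delta$, since the summands are bounded by $h$.

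Let $V_3$ be the set of coupled $j$ with $|Z_j|\le2h$. Then $E(|V_2|+|V_3|)\le C\delta q$. Fix an outcome of the sampling with $|V_2|+|V_3|\le C\delta q$.

*Discretization.* The vectors $v_i=\tilde X_{V_i}b_{V_i}$, $i=1,2$, have squared norm at most $Q/\kappa$. For every set $V$, fix in advance an $h$-net of the ball of radius $(Q/\kappa)^{1/2}$ in the span of $\tilde X_V$. It can be taken with at most $p^{|V|}$ points. Let $\bar v_i$ be a net point within $h$ of $v_i$.

For every $M$, fix in advance a net of mesh $Q^{1/2}\ell^{-3}$ in the ball of radius $Q^{1/2}$ in $\mathcal E_M$, with at most $(3\ell^3)^q$ points. Let $\bar w$ be a net point nearest to $w$. By (4), the set $V_4=\{j:|x_j^T(w-\bar w)|>\tau/2\}$ has at most $C_\delta q/\ell^2\le\delta q$ elements.

*Construction of $A$.* Put

$$
J=J_0\cup V_0\cup\dots\cup V_4\cup\big\{j:\max(|x_j^T\bar v_1|,|x_j^T\bar v_2|,|x_j^T\bar w|)>h\big\}.
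$$

By (4), $|J|\le C_\delta Q\ell^4$. Let $A$ be the union of the components of $W$ that meet $J$.

Let $j$ lie in another component $F$. Then $F$ avoids $V_1\cup V_2$, so $\sum_{k\in V_i}g_{jk}=x_j^Tv_i$ for $i=1,2$. Both sums are at most $2h$ in absolute value. As $j\notin V_3$, the index $j$ is not coupled. Therefore $|\sum_kg_{jk}|\le\tau/2+2h\le\tau$. Also $|x_j^Tw|\le\tau/2+h\le\tau$. The other two bounds hold because $j\notin J_0$.

*Counting.* For given $Q$, the set $J$ is determined by $V_0,\dots,V_4,\bar v_1,\bar v_2,M$ and $\bar w$. The five sets $V_i$ and the two points $\bar v_i$ together have at most $p^{C\delta q}=e^{C\delta Q}$ possible values. Since $|S^*|\le Q$, there are at most $(e\ell^2)^q$ choices of $M$, each with at most $(3\ell^3)^q$ choices of $\bar w$.

Given $J$, describe $A$ by one root in $J$ for each component, and a walk through that component from its root. There are at most $q$ roots, so they can be chosen in at most $(C_\delta\ell^6)^q$ ways. The walks form a word of length at most $2q$, each letter being the choice of a neighbour or a move to the next root. They can thus be chosen in at most $(D+1)^{2q}$ ways.

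It follows that $A$ belongs to a nonrandom list of at most

$$
\exp(C\delta Q+C_\delta\,q\log\ell)\le e^{C'\delta Q}
$$

sets, each of size at most $q\le\delta Q$. Apply (5) to the spans of $X_A$ and $\tilde X_A$ for $A$ in this list, and to the spaces $\mathcal E_M$. Except with probability $2e^{-\delta Q}$, the projection of $\varepsilon$ onto each of them has squared norm at most $C\delta Q$.

Both $X_A$ and $\tilde X_A$ have squared operator norm at most $1/\kappa$, so $\sum_{j\in A}(\eta_j^2+\tilde\eta_j^2)\le C\delta Q$. Likewise $|\varepsilon^Tw|\le C\delta^{1/2}Q$. The failure probabilities, summed over the powers of two $Q\ge r$, tend to zero. □
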